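# BEYOND THE LOGARITHMIC RATE: THE BAYES METHOD AT HOMOGENEOUS OBSTACLES IN INVERSE SCATTERING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a real refractive index in three dimensions from $N$ noisy samples of scattering data at one frequency. Over Sobolev classes no method converges faster than a power of $\ln N$. We show that a smooth Gaussian prior, composed with a bounded link function whose range is learned from the data, can do far better when the truth is a homogeneous penetrable obstacle without cavities. If the boundary is analytic, the posterior contracts in $L^1$ at the rate $N^{-c}$ for near-field data and $N^{-c/\ln\ln N}$ for far-field data. At a ball the far-field rate is also polynomial. If the boundary is of class $C^k$, with $k>2$ not an integer, the rates are $(\ln N)^{-k}$ and $(\ln\ln N/\ln N)^{k}$. The prior does not depend on the shape, its regularity or the contrast. The rates for the $C^k$ and analytic classes are minimax optimal, up to the value of $c$. They follow from a stability estimate in which the competing index is merely measurable and lies between the two values of the true one.

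**Contents.** 1. Introduction. 2. The statistical inverse scattering problem. 3. Proofs of Theorems. Appendix A. Scattering problem and approximation of solutions. Appendix B. Optimality of the stability estimate. References.

## 1. Introduction

This paper concerns the speed at which the Bayes method recovers a medium from scattering data at a fixed wave number $\kappa>0$. Let $B_t=\{x\in\mathbb R^3:|x|<t\}$, and let $D$ be a smooth domain with $\overline D\subset B_1$. The refractive index $n$ is real, bounded, and equal to $1$ outside $D$. An incident wave generates a total field $u=u^{\rm inc}+u^{\rm sca}$ with

$$\Delta u+\kappa^2nu=0\ \text{ away from the sources},\qquad \lim_{|x|\to\infty}|x|\big(\partial_{|x|}u^{\rm sca}-\mathrm i\kappa u^{\rm sca}\big)=0. \tag{1.1}$$

Put $\Gamma(x)=e^{\mathrm i\kappa|x|}/(4\pi|x|)$. We treat two kinds of data $G(n)$, both functions of $(\theta',\theta)\in\mathcal S^2\times\mathcal S^2$.

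* The *far-field data* are the scattering amplitudes in the direction $\theta'$ for $u^{\rm inc}=e^{\mathrm i\kappa x\cdot\theta}$.
* The *near-field data* are the values $u^{\rm sca}(2\theta')$ for $u^{\rm inc}=\Gamma(\cdot-2\theta)$.

Either kind determines a bounded index [Nac88, Nov88]. Under Sobolev bounds the stability is logarithmic [HH01, IN13, HW15], and the optimal exponent for near-field data was recently found in [WL27]. Mandache's argument [Man01] shows that logarithms are unavoidable in such classes.

The observations are

$$Y_i=G(n)(X_i)+\sigma W_i,\qquad i=1,\dots,N, \tag{1.2}$$

where $\sigma>0$, the $X_i$ are uniform on $\mathcal S^2\times\mathcal S^2$, the $W_i$ are standard normal in $\mathbb R^2\simeq\mathbb C$, and all are independent. For far-field data, Furuya, Kow and Wang [FKW23] proved that Gaussian priors give posterior contraction at a rate $(\ln N)^{-\alpha}$, $\alpha<1$, when the true index is sufficiently smooth. They also proved a logarithmic minimax lower bound. To keep $G$ bounded, they passed the Gaussian field through a link function with bounded range.

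We show that a bounded range can do much more: it can remove the logarithmic instability. This happens at the standard test objects of the subject, the homogeneous penetrable obstacles $n_0=1+\beta_0\mathbb 1_\Omega$. We place one end of the range at the background value $1$ and put a prior on the other end. If $\mathbb R^3\setminus\overline\Omega$ is connected, one and the same prior then gives the following rates in $L^1$.

| $\partial\Omega$ | near-field data | far-field data |
|---|---|---|
| $C^k$, $k>2$, $k\notin\mathbb N$ | $(\ln N)^{-k}$ | $(\ln\ln N/\ln N)^{k}$ |
| analytic | $N^{-c}$ | $N^{-c/\ln\ln N}$ |
| a sphere | $N^{-c}$ | $N^{-c}$ |

The first two rows are minimax optimal, up to the value of $c$. Behind them is Theorem 2.1, which compares $n_0$ with *every measurable* index taking values between $1$ and $1+\beta_0$. In particular, the near-field problem is Hölder stable at each such analytic obstacle, with no regularity assumed of the competitor. We do not treat cavities or edges, and we do not identify the best $c$.

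Earlier stability estimates for smooth penetrable inclusions assume that both media are regular inclusions, and are logarithmic with an unspecified exponent [ADC05, DC09]. Lower bounds were given in [DCR03]. Theorem 2.1 identifies the exponent for the $L^1$ error in the present problem. The better moduli known to us require structure of both unknowns or of their difference. Examples are finitely many parameters [AV05], two analytic sound-soft obstacles [Isa93], and low Fourier modes of an analytic difference of potentials [LTS26]. On the statistical side, we use the strategy of [MNP21, GN20], which combines contraction for the forward map with a stability estimate. Priors designed for inclusions are studied in [ILS16, AKRT24].

The proof starts from an idea in Markov's moment problem [KN77, LP15]. A set $\{P<0\}$ is determined among densities with values in $[0,1]$ by testing against $P$. In scattering, $P$ has to be a sum of products of waves. Such a sum generally matches the boundary only approximately, and it grows exponentially outside the obstacle. Moreover, multiple scattering produces a remainder of the same order as the main term. We deal with these three difficulties in Lemmas A.3, 3.2 and 3.3, respectively.

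The first of these lemmas adapts pseudoanalytic extension [Dyn93] and is related to the approximation theorems of [BBL96, RS19]. The second is a quantitative form of the monotonicity method with localized waves [GH18]. The third is in the spirit of second order conditions for bang-bang controls [CWW17].

Section 2 states the results and Section 3 proves them. Appendix A contains the estimates for the direct problem and the approximation lemmas. Appendix B shows that the stability estimate is optimal.

## 2. The statistical inverse scattering problem

### 2.1. Parameter spaces and notations

Positive constants $c,C$ may change from line to line. We write $C^k$ for Hölder spaces and $H^{-1}$ for $H^{-1}(\mathbb R^3)$. Norms of $G(n)$ refer to the uniform probability measure on $\mathcal S^2\times\mathcal S^2$. Fix $M_0>1$ and let

$$\mathcal N=\{n\text{ measurable}:\ 0\le n\le M_0,\ \ n=1\text{ outside }D\}.$$

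Let $k>2$ be a noninteger and $M\ge1$. The class $\mathcal O_M^k$ consists of the nonempty sets $\Omega=\{x\in B_2:\varphi(x)<0\}\subset D$ such that $\mathbb R^3\setminus\overline\Omega$ is connected and

$$\operatorname{dist}(\Omega,\partial D)\ge 1/M,\qquad |\varphi|+|\nabla\varphi|\ge1/M\ \text{ in }B_2,\qquad \|\varphi\|_{C^k(\overline B_2)}\le M .$$

The class $\mathcal O_M^{\rm an}$ is defined in the same way, with the last condition replaced by $|\partial^\alpha\varphi|\le M^{|\alpha|+1}\alpha!$ for all $\alpha$. The obstacles need not be convex or connected. The ground truth is

$$n_0=1+\beta_0\mathbb 1_\Omega,\qquad -1<\beta_0<M_0-1,\quad\beta_0\ne0. \tag{2.1}$$

For $0<\delta\le e^{-3}$ put

$$\Lambda(\delta)=\ln\frac1\delta\quad\text{(near-field data)},\qquad \Lambda(\delta)=\frac{\ln(1/\delta)}{\ln\ln(1/\delta)}\quad\text{(far-field data)}.$$

All statements below hold for both kinds of data.

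### 2.2. A stability estimate

**Theorem 2.1.** *Let $n_0$ be as in (2.1), and let $n\in\mathcal N$ take its values in the closed interval with endpoints $1$ and $1+\beta_0$. If $\|G(n)-G(n_0)\|_{L^2}\le\delta\le e^{-3}$, then*

$$\|n-n_0\|_{L^1}\le\begin{cases}C\Lambda(\delta)^{-k},&\Omega\in\mathcal O^k_M,\\ Ce^{-c\Lambda(\delta)},&\Omega\in\mathcal O_M^{\rm an},\\ C\delta^{1/2},&\Omega\text{ a ball with }\overline\Omega\subset D.\end{cases}$$

*The constants depend only on $\kappa,D,M_0,\beta_0$ and on the class, respectively the ball.*

The restriction on the values of $n$ cannot be relaxed. If the interval is enlarged at either end, we may add $\epsilon\cos(jx_1)$ to $n_0$ either in $\Omega$ or in $D\setminus\Omega$. As $j\to\infty$, the data converge to $G(n_0)$ while the $L^1$ error stays away from zero. The prior must therefore find the correct interval.

### 2.3. The prior

**Assumption 2.2.** Let $F'$ be a centered Gaussian random element of $C(\overline D)$ whose reproducing kernel Hilbert space $\mathcal H$ contains $H^s(D)$ continuously, for some integer $s\ge2$. Fix $0\le\gamma<1/2$ and put

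$$F=N^{-\gamma}F',\qquad\delta_N=N^{-(1-2\gamma)/(2s+2)}.$$

Let $\beta$ be independent of $F$, with density proportional to $e^{-N\delta_N|\beta|}$ on $[-1,M_0-1]$. With $\Phi(z)=(1+e^{-z})^{-1}$, the prior $\Pi_N$ is the law of

$$n=1+\beta\,\Phi(F)\mathbb 1_D\in\mathcal N .$$

Whittle–Matérn fields are admissible. So are the unscaled choice $\gamma=0$ and the scaling $\gamma=3/(4s+10)$ of [FKW23]. The posterior $\Pi_N(\cdot\,|Y^{(N)},X^{(N)})$ has density proportional to $e^{\ell(n)}$ with respect to $\Pi_N$, where

$$\ell(n)=-\frac1{2\sigma^2}\sum_{i=1}^N|Y_i-G(n)(X_i)|^2 .$$

We write $\mathbb P_n^N$ for the law of the observations (1.2).

### 2.4. Statistical convergence rates

Put $\Lambda_N=\Lambda(1/N)$.

**Theorem 2.3.** *Let Assumption 2.2 hold and let $n_0$ be as in (2.1). There are $c,C>0$ such that, with*

$$\varepsilon_N=\Lambda_N^{-k},\qquad \varepsilon_N=e^{-c\Lambda_N},\qquad \varepsilon_N=\delta_N^{1/4}$$

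*in the three respective cases of Theorem 2.1,*

$$\Pi_N\big(n:\|n-n_0\|_{L^1}>C\varepsilon_N\,\big|\,Y^{(N)},X^{(N)}\big)=O_{\mathbb P^N_{n_0}}\big(e^{-N\delta_N^2}\big)\quad\text{as }N\to\infty .$$

*In the first two cases this holds uniformly over the class.*

The set $\mathcal N$ is bounded in $L^1(D)$ and $e^{-N\delta_N^2}=o(\varepsilon_N)$. Jensen's inequality therefore gives the same rates for the posterior mean.

**Corollary 2.4.** *Under the hypotheses of Theorem 2.3, the posterior mean $\bar n_N$ satisfies $\mathbb P_{n_0}^N(\|\bar n_N-n_0\|_{L^1}>2C\varepsilon_N)\to0$, with the same uniformity.*

No method does essentially better on these classes, even if it is given $\beta_0$ and the class of $\Omega$.

**Theorem 2.5.** *Fix $\beta_0$ as in (2.1) and let $M$ be sufficiently large. There are $c,C>0$ such that*

$$\liminf_{N\to\infty}\ \inf_{\tilde n}\ \sup_{\Omega\in\mathcal O}\ \mathbb P^N_{n_0}\big(\|\tilde n-n_0\|_{L^1}\ge\underline\varepsilon_N\big)\ge\frac12$$

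*for $(\mathcal O,\underline\varepsilon_N)=(\mathcal O^k_M,c\Lambda_N^{-k})$ and for $(\mathcal O,\underline\varepsilon_N)=(\mathcal O^{\rm an}_M,e^{-C\Lambda_N})$. The infimum is over all estimators.*

## 3. Proofs of Theorems

We begin with four lemmas under the hypotheses of Theorem 2.1. The obstacle is fixed for now; uniformity is addressed at the end of the proof of that theorem.

Let $\Sigma=\partial\Omega$, with outer normal $\nu$. Let $\rho$ be the signed distance to $\Sigma$, negative in $\Omega$, and let $\rho_+=\max(\rho,0)$. Fix $r\le1/10$ such that $x=y+t\nu(y)$, with $y\in\Sigma$ and $|t|<4r$, are coordinates on $\{|\rho|<4r\}$. Put

$$h=n-n_0,\qquad\mathcal E=\int|h|\,|\rho|\,dx.$$

The restriction on the values of $n$ gives

$$|h|=\operatorname{sgn}(\beta_0)\operatorname{sgn}(\rho)\,h\quad\text{a.e.} \tag{3.1}$$

We use three spaces of solutions.

* $\mathcal U$ consists of the bounded solutions of $\Delta u+\kappa^2n_0u=0$ in $B_4$, with $\|u\|=\sup_{B_4}|u|$.
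* $\mathcal U_0\subset\mathcal U$ consists of the total fields generated by Herglotz waves $\int_{\mathcal S^2}e^{\mathrm i\kappa x\cdot\theta}g(\theta)\,d\theta$, $g\in L^2$.
* $\mathcal V$ consists of the solutions of $\Delta v+\kappa_1^2v=0$ in $\Omega$, where $\kappa_1=\kappa\sqrt{1+\beta_0}$, that belong to $C^k(\overline\Omega)$. In the analytic case we require them to be analytic near $\overline\Omega$.

By Lemma A.1, with $\omega=e^{-c\Lambda(\delta)}\ge\delta$,

$$\Big|\int huu'\Big|\le C\|hu\|_{H^{-1}}\|hu'\|_{H^{-1}}+C\omega\|u\|\|u'\|,\qquad u,u'\in\mathcal U, \tag{3.2}$$

$$\Big|\int huu'\Big|\le C_{u,u'}\big(\|h\|_{H^{-1}}^2+\delta\big),\qquad u,u'\in\mathcal U_0. \tag{3.3}$$

The letter $L$ denotes a positive integer. Put $\eta_L=L^{-k}$ in the $C^k$ case and $\eta_L=e^{-L}$ in the analytic case. By Lemma A.3, every $v\in\mathcal V$ has an extension $\hat v\in C^{3/2}(\overline B_4)$ and approximations $v_L\in\mathcal U$ with

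$$|v_L-\hat v|\le C\eta_Le^{CL\rho_+}\quad\text{in }B_4. \tag{3.4}$$

Finally, let $\mathcal X$ be the span of the functions $e^{\mathrm i\xi\cdot x}$ with $|\xi|\le2\kappa_1$. Each of them is a product of two plane waves in $\mathcal V$. Differentiation at $\xi=0$ shows that the closure of $\mathcal X$ in any $C^j(\overline B_2)$ contains all polynomials.

**Lemma 3.1.** *We have $\|h\|_{L^1}\to0$ as $\delta\to0$, uniformly in $n$. Moreover,*

$$\int|h||\phi|\le C\mathcal E^{1/2}\|\phi\|_{L^2}^{1/2}\|\phi\|_{H^1}^{1/2},\qquad\phi\in H^1(\mathbb R^3). \tag{3.5}$$

*In particular, $\|h\|_{L^1}+\|h\|_{H^{-1}}\le C\mathcal E^{1/2}$.*

*Proof.* The set $\mathcal N$ is weak-\* compact, and $G$ is continuous and injective on it (Appendix A). Hence $\delta\to0$ forces $h\to0$ in the weak-\* sense. By (3.1), this implies $\|h\|_{L^1}\to0$.

For $y\in\Sigma$ let $\mu(y)=\int_{-r}^r|h(y+t\nu)|\,dt$. Since $|h|\le M_0$, the integral $\int_{-r}^r|h||t|\,dt$ is at least $\mu(y)^2/(4M_0)$. Thus $\|\mu\|_{L^2(\Sigma)}^2\le C\mathcal E$. On each normal segment, $\sup_t|\phi|^2\le C\|\phi\|_{L^2_t}\|\phi\|_{H^1_t}$. The Cauchy–Schwarz inequality now bounds the part of (3.5) over $\{|\rho|<r\}$. For the rest, use $\int_{|\rho|\ge r}h^2\le M_0\mathcal E/r$. □

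The next lemma shows that outside the obstacle the error is confined to a thin layer.

**Lemma 3.2.** *If $\delta$ is small enough, then for all $L$,*

$$\int|h|e^{L\rho_+}\le C\|h\|_{L^1}+e^{CL}\omega .$$

*Proof.* For $u\in\mathcal U$, the Sobolev and Hölder inequalities give

$$\|hu\|_{H^{-1}}^2\le C\|hu\|^2_{L^{6/5}}\le C\|h\|_{L^{3/2}}\int|h||u|^2 .$$

By Lemma 3.1, $\|h\|_{L^{3/2}}$ is small. Hence (3.2) with $u'=\bar u$ gives $\big|\int h|u|^2\big|\le\frac12\int|h||u|^2+C\omega\|u\|^2$. By (3.1),

$$\int_{D\setminus\Omega}|h||u|^2\le3\int_\Omega|h||u|^2+C\omega\|u\|^2. \tag{3.6}$$

Let $K\supset\overline\Omega$ be a fixed compact subset of $B_2$ with connected complement. Let $w$ solve $\Delta w+\kappa^2w=0$ in a fixed neighborhood of $K$, with $|w|\le e^{CL}$ there. By Lemma A.2, it is approximated on $K$ within $e^{-L}$ by a solution $w'$ in $B_4$ with $\|w'\|\le e^{CL}$. By (A.1), the total field $u\in\mathcal U$ generated by $w'$ satisfies $\|u-w'\|\le C\|w'\|_{L^2(\Omega)}$. Inserting this $u$ in (3.6), we obtain

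$$\int_K|h||w|^2\le C\int_\Omega|h||w|^2+C\|h\|_{L^1}\Big(\int_\Omega|w|^2+e^{-2L}\Big)+e^{CL}\omega. \tag{3.7}$$

First cover $\overline D\cap\{\rho\ge r/4\}$ by finitely many closed balls $B'\subset B_2$ disjoint from $\overline\Omega$. Take $K=\overline\Omega\cup B'$, with $w=0$ near $\overline\Omega$ and $w=e^Le^{\mathrm i\kappa x_3}$ near $B'$. Since $\rho\le2$ in $D$, (3.7) gives the desired bound on $B'$.

Next take $K=\{\rho\le r/4\}$. For $y\in\Sigma$ and $|j|\le L$, put $z_y=y+r\nu(y)$ and

$$w_{y,j}(x)=\Big(\frac{4\pi}{2L+1}\Big)^{1/2}\,\frac{h_L^{(1)}(\kappa|x-z_y|)}{h_L^{(1)}(\kappa r)}\,Y_L^j\Big(\frac{x-z_y}{|x-z_y|}\Big).$$

These are solutions in $\{\rho<r/3\}$. By the addition theorem and (A.3), on this set

$$Q(x):=L\int_\Sigma\sum_j|w_{y,j}(x)|^2\,dS(y)\simeq L\int_\Sigma\Big(\frac r{|x-z_y|}\Big)^{2L+2}dS(y).$$

Let $x\in\Omega$. The exterior tangent ball of radius $2r$ at $y$ gives $|x-y|^2\ge4r(x-y)\cdot\nu(y)$, and so $|x-z_y|^2\ge r^2+|x-y|^2/2$. Therefore

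$$Q(x)\le CL\int_\Sigma e^{-cL|x-y|^2}dS(y)\le C .$$

Now let $x=y_0+t\nu(y_0)$ with $0\le t\le r/4$. Then $|x-z_y|^2=(r-t)^2+O(|y-y_0|^2)$. Integrating over $|y-y_0|\le L^{-1/2}$ gives $Q(x)\ge c\,(r/(r-t))^{2L}\ge ce^{Lt}$. To finish, sum (3.7) over $j$ and integrate it against $L\,dS(y)$. □

By Lemma 3.1, the quadratic term in (3.3) is $O(\mathcal E)$. We need it to be smaller than that when the data are close.

**Lemma 3.3.** *For each $\epsilon>0$ there is $C_\epsilon$ such that $\|h\|_{H^{-1}}\le\epsilon\mathcal E^{1/2}+C_\epsilon(\delta+\mathcal E)$.*

*Proof.* Split a unit vector of $H^1$ into its frequencies below and above $R$. The second part has $L^2$ norm at most $1/R$, so (3.5) gives

$$\|h\|_{H^{-1}}\le CR^{-1/2}\mathcal E^{1/2}+C_R\sup_{|\xi|\le R}\Big|\int he^{-\mathrm i\xi\cdot x}\Big| .$$

Fix $R$ so that the first term is at most $\epsilon\mathcal E^{1/2}/2$.

Finite sums of products of two elements of $\mathcal U_0$ are dense in $C(\Sigma)$. Indeed, $\mathcal X$ is dense, (3.4) approximates plane waves in $\mathcal V$ by elements of $\mathcal U$, and $\mathcal U_0$ is dense in $\mathcal U$ on $\overline B_1$ by Lemma A.1. Given $\epsilon'>0$, we can thus choose finitely many such sums $S$ so that each $e^{-\mathrm i\xi\cdot x}$, $|\xi|\le R$, is within $\epsilon'$ of one of them on $\Sigma$.

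These functions are Lipschitz, so $|e^{-\mathrm i\xi\cdot x}-S|\le\epsilon'+C_{R,\epsilon'}|\rho|$ in $D$. By (3.3) and Lemma 3.1,

$$\Big|\int he^{-\mathrm i\xi\cdot x}\Big|\le C\epsilon'\mathcal E^{1/2}+C_{R,\epsilon'}(\delta+\mathcal E).$$

It remains to take $\epsilon'$ small. □

**Lemma 3.4.** *There are finitely many $v_j,v_j'\in\mathcal V$ such that $P=\operatorname{Re}\sum_jv_jv_j'$ satisfies $P<0$ in $\Omega$, and $P=0$, $\partial_\nu P>0$ on $\Sigma$.*

*Proof.* Fix $2<k'<3$, with $k'<k$ in the $C^k$ case. Let $v_*=e^{\mathrm i\kappa_1x_3}$. We claim that for some finite dimensional $\mathcal X_0\subset\mathcal X$ the operator

$$C^{k'}(\overline\Omega)\times\mathcal X_0\to C^{k'-2}(\overline\Omega)\times C^{k'}(\Sigma),\qquad (v,p)\mapsto\big(\Delta v+\kappa_1^2v,\ (v_*v+p)|_\Sigma\big) \tag{3.8}$$

is onto. For $p=0$ it is Fredholm, with one solvability condition for each Dirichlet eigenfunction $\psi$ with eigenvalue $\kappa_1^2$. On pairs $(0,p)$ this condition reads $\int_\Sigma\bar v_*\,p\,\partial_\nu\psi=0$. Since $\partial_\nu\psi\not\equiv0$ and $\mathcal X$ is dense in $C(\Sigma)$, it fails for some $p\in\mathcal X$. This proves the claim.

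Choose $p_0\in\mathcal X$ close in $C^{k'}$ to the defining function $\varphi$. Its trace on $\Sigma$ is small, so there is a small pair $(v,p)$ with $\Delta v+\kappa_1^2v=0$ in $\Omega$ and $v_*v+p=p_0$ on $\Sigma$. Boundary regularity for the Dirichlet problem gives $v\in\mathcal V$ ([ADN64], and [MN57] in the analytic case). The function $P=\operatorname{Re}(p_0-p-v_*v)$ vanishes on $\Sigma$ and is close to $\varphi$ in $C^1(\overline\Omega)$. It therefore has the required signs. □

*Proof of Theorem 2.1.* By enlarging $C$, we may assume that $\delta$ is small.

**Part I: $C^k$ and analytic boundaries.** Apply (3.4) to the functions of Lemma 3.4, and put

$$\hat P=\operatorname{Re}\sum_j\hat v_j\hat v_j',\qquad P_L=\operatorname{Re}\sum_jv_{j,L}v'_{j,L}.$$

Since $\hat P$ is a $C^{3/2}$ extension of $P$, there is $\tau>0$ such that $\operatorname{sgn}(\rho)\hat P\ge c|\rho|$ on $\{\rho\le\tau\}$. For a large integer $A$ we have $\eta_Le^{AL\rho}\ge1$ on $\{\rho>\tau\}$, and $|P_L-\hat P|\le C\eta_Le^{AL\rho_+}$ in $B_4$. Hence

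$$\operatorname{sgn}(\rho)P_L\ge c|\rho|-C\eta_Le^{AL\rho_+}\quad\text{in }D.$$

Multiply by $|h|$ and use (3.1). With $I_L=\int|h|e^{AL\rho_+}$, this gives

$$c\,\mathcal E\le\Big|\int hP_L\Big|+C\eta_LI_L .$$

Each factor $v_L$ in $P_L$ satisfies $\|v_L\|\le e^{CL}$ and

$$\|hv_L\|^2_{H^{-1}}\le2\|h\hat v\|^2_{H^{-1}}+2\|h(v_L-\hat v)\|_{L^2}^2\le C\|h\|_{H^{-1}}^2+C\eta_L^2I_L .$$

Therefore (3.2) yields

$$c\,\mathcal E\le C\eta_LI_L+C\|h\|^2_{H^{-1}}+e^{CL}\omega .$$

Lemmas 3.1 and 3.2 give $I_L\le C\mathcal E^{1/2}+e^{CL}\omega$. Together with Lemma 3.3, we get

$$c\,\mathcal E\le C\eta_L\mathcal E^{1/2}+C\epsilon^2\mathcal E+C_\epsilon(\delta^2+\mathcal E^2)+e^{CL}\omega .$$

Fix $\epsilon$ small. Since $\mathcal E\le2\|h\|_{L^1}\to0$ as $\delta\to0$, the terms in $\mathcal E$ and $\mathcal E^2$ on the right can be absorbed. Young's inequality then gives

$$\|h\|_{L^1}^2\le C\mathcal E\le C\eta_L^2+e^{CL}\omega .$$

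Taking $L=\lfloor c'\Lambda(\delta)\rfloor$ with $c'$ small proves the first two estimates.

**Part II: the ball.** Let $\Omega$ have center $x_0$ and radius $R$, and put $t=|x-x_0|$, so that $t\le2$ in $D$. Let $f_l(t)$ be the real solution, regular and positive for small $t>0$, of

$$f''+2f'/t+\big(\kappa^2n_0-l(l+1)/t^2\big)f=0.$$

For a spherical harmonic $Y$ of degree $l$, the field $f_lY$ is generated by a multiple of the Herglotz wave $j_l(\kappa t)Y$. By the addition theorem, $f_l^2$ is therefore a sum of products of two elements of $\mathcal U_0$.

The function $g=tf_l'/f_l$ satisfies $g(0)=l$ and

$$tg'=l(l+1)-g(g+1)-\kappa^2n_0t^2 .$$

For $l\ge l_0$, the right side is positive when $g=l/2$ and $t\le2$. Hence $g\ge l/2$ and $f_l>0$ on $(0,2]$. In particular $S=f_0^2+f_{l_0}^2$ is positive on $[0,2]$. For a sufficiently large $l$, the quotient $f_l^2/S$ has positive derivative on $(0,2]$. Thus

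$$P=f_l^2-\frac{f_l(R)^2}{S(R)}\,S$$

satisfies $\operatorname{sgn}(\rho)P\ge c|\rho|$ throughout $D$. By (3.1) and (3.3), $c\,\mathcal E\le C(\delta+\|h\|_{H^{-1}}^2)$. Lemma 3.3 gives $\mathcal E\le C\delta$ as before, and so $\|h\|_{L^1}\le C\delta^{1/2}$.

**Part III: uniformity.** Each class is compact for convergence of the defining functions in $C^{k'}$. It thus suffices to obtain uniform constants for the members of the class near a given $\Omega_*$. The number $r$, the extension operators and the local elliptic estimates depend only on the class. The obstacle enters in three other places.

* The sets used in Lemma A.2 can be replaced by fixed sets built from $\Omega_*$.
* Pull (3.8) back to $\Omega_*$ by a diffeomorphism close to the identity in $C^{k'}$. This changes the operator little in norm, so it has uniformly bounded right inverses. The same $\mathcal X_0$ and $p_0$ then serve for all nearby obstacles.
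* The argument needs $\|h\|_{L^1}$ to lie below a fixed threshold. For small $\delta$ and $\Omega$ close to $\Omega_*$, this follows from Lemma 3.1 at $\Omega_*$ and the triangle inequality. □

*Proof of Theorem 2.3.* By Appendix A, $G(\mathcal N)$ is bounded in $C^1$, and

$$\|G(n)-G(n')\|_{L^\infty}\le C\|n-n'\|_{L^1}. \tag{3.9}$$

We use three standard facts; see [GN20] and [GN21, Theorem 7.1.4 and Lemma 7.3.2].

(a) For bounded regression functions, the squared Hellinger distance between the laws of one observation is comparable to $\|G(n)-G(n')\|_{L^2}^2$. The first two moments of the log-likelihood ratio are bounded by a multiple of this quantity.

(b) If a probability measure $\pi'$ is carried by a set where these two moments are at most $\epsilon^2$, then $\int e^{\ell(n)-\ell(n_0)}d\pi'\ge e^{-2N\epsilon^2}$ with $\mathbb P^N_{n_0}$-probability at least $1-(N\epsilon^2)^{-1}$.

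(c) If the Hellinger entropy of the model at radius $\epsilon$ is at most $N\epsilon^2$, with $N\epsilon^2\ge1$, then for large $K$ there is a test against the alternatives at distance more than $K\epsilon$ whose two errors are at most $e^{-cK^2N\epsilon^2}$.

Let $F_*$ be the mollification of $-\rho/\delta_N$ at the scale $\delta_N$. Then $\|F_*\|_{\mathcal H}\le C\delta_N^{-s}$. If $\|F-F_*\|_{L^\infty}\le1$, then $|\Phi(F)-\mathbb 1_\Omega|\le e^{2-|\rho|/\delta_N}$ in $D$, so $\|\Phi(F)-\mathbb 1_\Omega\|_{L^1(D)}\le C\delta_N$. By the Cameron–Martin formula, this event has prior probability at least

$$c\exp(-CN^{2\gamma}\delta_N^{-2s})=c\exp(-CN\delta_N^2).$$

We compute the posterior from the unnormalized prior

$$d\pi=e^{-N\delta_N(|\beta|-|\beta_0|)}\,d\beta\otimes\operatorname{Law}(F).$$

The set $\{\|F-F_*\|_{L^\infty}\le1,\ |\beta-\beta_0|\le\delta_N\}$ has $\pi$-measure at least $e^{-CN\delta_N^2}$. On it, $\|G(n)-G(n_0)\|_{L^2}\le C\delta_N$ by (3.9). By (a) and (b), with probability tending to one,

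$$\int e^{\ell(n)-\ell(n_0)}d\pi\ge e^{-C_1N\delta_N^2}. \tag{3.10}$$

Consider the sets

$$A_1=\{|\beta|>|\beta_0|+K\delta_N\},\qquad A_2=\{\|G(n)-G(n_0)\|_{L^2}>K\delta_N^{1/2}\}.$$

We have $\pi(A_1)\le M_0e^{-KN\delta_N^2}$, and the total mass of $\pi$ is at most $M_0e^{|\beta_0|N\delta_N}$. A bounded subset of $C^1(\mathcal S^2\times\mathcal S^2)$ has entropy $O(\epsilon^{-4})$. Since $\delta_N\ge N^{-1/6}$, fact (c) applies with $\epsilon=\delta_N^{1/2}$.

By Fubini's theorem, the expected posterior mass of $A_1\cup A_2$, on the event that (3.10) holds and the test accepts, is at most

$$M_0e^{C_1N\delta_N^2}\Big(e^{-KN\delta_N^2}+e^{(|\beta_0|-cK^2)N\delta_N}\Big).$$

For large $K$ this is $o(e^{-N\delta_N^2})$.

It remains to bound the error outside $A_1\cup A_2$. The set $\{n\in\mathcal N:\beta_0(n-1)\le0\}$ is weak-\* compact and does not contain $n_0$, so its data stay away from $G(n_0)$. Hence $\beta$ has the sign of $\beta_0$ when $N$ is large.

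Let $n'$ be the pointwise projection of $n$ onto the interval with endpoints $1$ and $1+\beta_0$. Then $|n-n'|\le K\delta_N$, and (3.9) gives $\|G(n')-G(n_0)\|_{L^2}\le C\delta_N^{1/2}$. Apply Theorem 2.1 to $n'$, and note that $\Lambda(C\delta_N^{1/2})\simeq\Lambda_N$. All the bounds used are uniform over the class. □

*Proof of Theorem 2.5.* Take the two obstacles of Theorem B.1(i) with $\delta=1/N$. The Kullback–Leibler divergence between the corresponding laws is at most $N\delta^2/(2\sigma^2)\to0$. By Pinsker's inequality, the two error probabilities of any test between them have sum at least $1-o(1)$. An estimator whose error is less than half their $L^1$ distance identifies the correct one. This proves the theorem. □

## Appendix A. Scattering problem and approximation of solutions

Let $n\in\mathcal N$ and $q=n-1$. Write $\Gamma f=\Gamma*f$. The operator $I-\kappa^2\Gamma q$ is invertible on $L^2(B_4)$, by Rellich's lemma, unique continuation and the Fredholm alternative [CK19, Chapter 8]. Its inverse $U_q$ maps an incident field to the total field.

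The inverses are uniformly bounded. Otherwise there are unit vectors $f_j$ with $f_j-\kappa^2\Gamma(q_jf_j)\to0$. Along a subsequence, $f_j\to f$ strongly and $q_j\to q$ in the weak-\* sense. Then $f=\kappa^2\Gamma(qf)$ and $f\ne0$, which is impossible. The same compactness argument shows that $q\mapsto U_qw$ is continuous from the weak-\* topology to $L^2$.

Put $\mathcal R_q=U_q\Gamma$, so that $U_qw=w+\kappa^2\mathcal R_q(qw)$. For $f$ supported in $\overline D$, the mapping properties of $\Gamma$ give

$$\|\mathcal R_qf\|_{H^1(B_4)}\le C\|f\|_{H^{-1}},\quad \|\mathcal R_qf\|_{L^\infty(B_4)}\le C\|f\|_{L^2},\quad\|\mathcal R_qf\|_{C^{3/2}(\overline B_4)}\le C\|f\|_{L^\infty}. \tag{A.1}$$

Define $T_q(w,w')=\kappa^2\int q\,w\,U_qw'$. This bilinear form is bounded on $L^2(D)$, uniformly in $q$. The two kinds of data are

$$\frac1{4\pi}T_q\big(e^{-\mathrm i\kappa x\cdot\theta'},e^{\mathrm i\kappa x\cdot\theta}\big)\qquad\text{and}\qquad T_q\big(\Gamma(\cdot-2\theta'),\Gamma(\cdot-2\theta)\big).$$

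Thus $G$ is weak-\* continuous and $G(\mathcal N)$ is bounded in $C^1$. For two contrasts $q,q_0$, put $h=q-q_0$, $u=U_{q_0}w$ and $u'=U_{q_0}w'$. The resolvent identity gives

$$(T_q-T_{q_0})(w,w')=\kappa^2\int hu\,U_qw'=\kappa^2\int huu'+\kappa^4\int hu\,\mathcal R_q(hu'). \tag{A.2}$$

The first equality implies (3.9). We will also use the asymptotics [CK19, Section 2.4]

$$j_l(t)=\frac{t^l}{(2l+1)!!}\big(1+O(1/l)\big),\qquad h_l^{(1)}(t)=\frac{(2l-1)!!}{\mathrm i\,t^{l+1}}\big(1+O(1/l)\big), \tag{A.3}$$

which hold uniformly on compact subsets of $[0,\infty)$ and $(0,\infty)$, respectively. From now on $q_0=\beta_0\mathbb 1_\Omega$.

**Lemma A.1.** *If $\|G(n)-G(n_0)\|_{L^2}\le\delta\le e^{-3}$, then (3.2) and (3.3) hold. Every element of $\mathcal U$ is a uniform limit on $\overline B_1$ of elements of $\mathcal U_0$.*

*Proof.* Each $u\in\mathcal U$ equals $U_{q_0}w$, where $w=u-\kappa^2\Gamma(q_0u)$ solves $\Delta w+\kappa^2w=0$ in $B_4$ and $\|w\|\le C\|u\|$. Expand $w=\sum a_{lj}\,j_l(\kappa|x|)Y_l^j$. Parseval's identity on $B_4\setminus B_3$ and (A.3) give

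$$\Big(\sum_j|a_{lj}|^2\Big)^{1/2}\le C(2l+1)!!\,(3\kappa)^{-l}\|w\|.$$

The partial sum over $l\le J$ is therefore a Herglotz wave whose density has norm at most $(CJ)^J\|w\|$. It differs from $w$ on $\overline B_1$ by at most $C2^{-J}\|w\|$. This proves the density statement. For far-field data it also gives

$$|(T_q-T_{q_0})(w,w')|\le C\big((CJ)^{2J}\delta+2^{-J}\big)\|w\|\|w'\|.$$

For small $\delta$ and $J=\lfloor\Lambda(\delta)/4\rfloor$ we have $(CJ)^{2J}\le\delta^{-1/2}$. The right side is then at most $C\omega\|w\|\|w'\|$.

For near-field data, write $w=\int_{\mathcal S^2}\Gamma(\cdot-2\theta)g(\theta)\,d\theta$ in $B_1$. The density $g$ has the coefficients $a_{lj}/(\mathrm i\kappa h_l^{(1)}(2\kappa))$, so $\|g\|_{L^2}\le C\|w\|$. Hence $|(T_q-T_{q_0})(w,w')|\le C\delta\|w\|\|w'\|$.

In both cases, fixed Herglotz waves give a bound $C_{w,w'}\delta$. Now use (A.1) and (A.2). For (3.3), note also that multiplication by a $C^1$ function is locally bounded on $H^{-1}$. □

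The representation by point sources also shows that near-field data determine far-field data. The latter determine a bounded, compactly supported contrast [Nac88, Nov88]. Thus $G$ is injective on $\mathcal N$.

The next lemma is a known type of quantitative Runge theorem; compare [RS19].

**Lemma A.2.** *Let $K\subset B_2$ be compact with connected complement, and let $O\supset K$ be open. Suppose that $\Delta w+\kappa^2w=0$ and $|w|\le1$ in $O$. For every $L$ there is a solution $w_L$ of the same equation in $B_4$ with $|w-w_L|\le e^{-L}$ on $K$ and $\|w_L\|\le e^{CL}$, where $C=C(K,O,\kappa)$.*

*Proof.* Using a cutoff, write $w=\Gamma f$ on $K$, where $\|f\|_{L^1}\le C$ and $f$ is supported in a fixed compact set $K'$ disjoint from $K$. Let $B'$ be a closed ball outside $B_5$.

For a complex measure $\mu$ on $K$, the function $p=\Gamma*\mu$ solves the Helmholtz equation in the connected set $\mathbb R^3\setminus K$. A chain of three-ball inequalities [ARRV09] gives

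$$\sup_{K'}|p|\le C\|\mu\|^{1-\alpha}\sup_{B'}|p|^\alpha$$

for some $\alpha\in(0,1)$. By Young's inequality,

$$\Big|\int w\,d\mu\Big|=\Big|\int fp\Big|\le\tfrac12e^{-L}\|\mu\|+e^{CL}\sup_{B'}|p| .$$

By the Hahn–Banach theorem, $w$ lies in the closure in $C(K)$ of the convex set

$$\big\{g+\Gamma f':\ \|g\|_{C(K)}\le\tfrac12e^{-L},\ \operatorname{supp}f'\subset B',\ \|f'\|_{L^1}\le e^{CL}\big\}.$$

We take $w_L=\Gamma f'$ for a suitable $f'$. □

**Lemma A.3.** *Every $v\in\mathcal V$ has an extension $\hat v\in C^{3/2}(\overline B_4)$ and approximations $v_L\in\mathcal U$ satisfying (3.4).*

*Proof.* It suffices to treat large $L$.

**Part I: reduction to incident fields.** The function $w=v-\kappa^2\Gamma(q_0v)$ solves $\Delta w+\kappa^2w=0$ in $\Omega$. The potential $\Gamma(q_0v)$ solves a transmission problem with continuous Cauchy data and a piecewise $C^k$ right side. By Schauder theory [ADN64], $w\in C^k(\overline\Omega)$.

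In the analytic case $w$ extends analytically across $\Sigma$. Indeed, the Cauchy–Kovalevskaya theorem gives a solution of $(\Delta+\kappa^2)\psi=-\beta_0v$ near $\Sigma$ with zero Cauchy data. Then $\Gamma(q_0v)-\mathbb 1_\Omega\psi$ solves the homogeneous Helmholtz equation near $\Sigma$, so it is analytic there.

Extend $w$ to a function $\tilde w$ with compact support in $\{\rho<r\}$. We take $\tilde w\in C^k$ in the first case. In the analytic case we take $\tilde w$ smooth and solving the Helmholtz equation near $\overline\Omega$. We will construct solutions $w_L$ of that equation in $B_4$ with

$$|w_L-\tilde w|\le C\eta_Le^{CL\rho_+}\quad\text{in }B_4. \tag{A.4}$$

Then $\hat v=U_{q_0}\tilde w=\tilde w+\kappa^2\Gamma(q_0v)$ and $v_L=U_{q_0}w_L$ have the required properties by (A.1), because $q_0(w_L-\tilde w)=O(\eta_L)$.

In the analytic case, apply Lemma A.2 with $K=\{\rho\le\tau\}$ for a small $\tau>0$. Outside $K$ the error is at most $e^{CL}\le e^{-L}e^{C'L\rho}$, which proves (A.4). It remains to treat the $C^k$ case.

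**Part II: moving the pole of $\Gamma$.** Let $0<\rho(z)<r$, and put $\nu=\nabla\rho(z)$ and $z^*=z+r\nu$. Then $\rho(z^*)\ge r$. For $x$ with $\rho(x)<r/2$, put

$$d=|x-z|,\qquad a=(x-z)\cdot\nu,\qquad b=(d^2-a^2)^{1/2},$$

and assume for now that $b>0$. The function $g(\zeta)=\Gamma(x-z-\zeta\nu)$ extends holomorphically from the real line, by the principal root of $(\zeta-a)^2+b^2$, to the complement of the slits $\{a+\mathrm it:|t|\ge b\}$. On these slits,

$$|\zeta|\ge d,\qquad|\zeta-r|\ge|x-z^*|\ge r-\rho_+(x). \tag{A.5}$$

Fix an integer $m>k+1$ and define

$$\Theta(\zeta)=\Big(\frac1L\sum_{j=1}^L\Big(\frac r{r-\zeta}\Big)^j\Big)^m=\Big(\frac r{L\zeta}\Big[\Big(\frac r{r-\zeta}\Big)^L-1\Big]\Big)^m .$$

Then $\Theta(0)=1$. By (A.5), on the slits and on the circle $|\zeta|=10$,

$$|\Theta(\zeta)|\le Ce^{CL\rho_+(x)}(1+L|\zeta|)^{-m}.$$

Put

$$\Gamma_L(x,z)=-\operatorname*{Res}_{\zeta=r}\frac{g(\zeta)\Theta(\zeta)}\zeta .$$

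This is a finite combination of the derivatives $(\nu\cdot\nabla)^j\Gamma(x-z^*)$, with coefficients independent of $x$. It therefore solves the Helmholtz equation for $x\ne z^*$.

By the residue theorem, $\Gamma(x-z)-\Gamma_L(x,z)$ is the integral of $g\Theta/(2\pi\mathrm i\zeta)$ over the boundary of the slit disc $|\zeta|<10$. Since $d<4$, the circle contributes $O(e^{CL\rho_+(x)}L^{-m})$. On the slits within the disc we have $|g|\le C(t^2-b^2)^{-1/2}$, and

$$\int_b^\infty\frac{dt}{(t^2-b^2)^{1/2}(a^2+t^2)^{1/2}}\le\frac Cd\ln\frac{4d}b .$$

Consequently,

$$|\Gamma(x-z)-\Gamma_L(x,z)|\le Ce^{CL\rho_+(x)}d^{-1}(1+Ld)^{-m}\ln(4d/b).$$

To remove the logarithm, let $\rho(x)<r/3$ and $x\ne z$. The difference $\Gamma-\Gamma_L$ is a solution in the ball of radius $\min(d/2,1/L)$ about $x$. Its value at $x$ is thus bounded by a multiple of its mean modulus over that ball. The mean of the logarithm is at most $C(1+Ld)$, and the other factors vary by bounded ratios. Hence, now also for $b=0$,

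$$|\Gamma(x-z)-\Gamma_L(x,z)|\le Ce^{CL\rho_+(x)}d^{-1}(1+Ld)^{1-m}. \tag{A.6}$$

**Part III: superposition.** We have $\tilde w=\Gamma f$, where $f=-(\Delta+\kappa^2)\tilde w\in C^{k-2}$ vanishes in $\Omega$. Therefore

$$|f(z)|\le C\rho_+(z)^{k-2}\le C(\rho_+(x)+d)^{k-2}\le CL^{2-k}e^{CL\rho_+(x)}(1+Ld)^{k-2}.$$

The function $w_L^\sharp(x)=\int\Gamma_L(x,z)f(z)\,dz$ solves the Helmholtz equation in $\{\rho<r/3\}$. There, by (A.6),

$$|w_L^\sharp-\tilde w|\le CL^{2-k}e^{CL\rho_+}\int_{\mathbb R^3}\frac{(1+L|z|)^{k-1-m}}{|z|}\,dz\le CL^{-k}e^{CL\rho_+}.$$

In particular $|w_L^\sharp|\le e^{CL}$. Apply Lemma A.2 with $K=\{\rho\le r/4\}$ and a large multiple of $L$. We obtain $w_L$ with $|w_L-w_L^\sharp|\le e^{-L}$ on $K$ and $\|w_L\|\le e^{CL}$. This proves (A.4) on $K$. Outside $K$ it follows from $e^{CL}\le L^{-k}e^{C'L\rho}$. □

## Appendix B. Optimality of the stability estimate

The first part of the next theorem uses angular oscillations, an idea of Mandache [Man01] that is applied to real potentials in [WL27].

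**Theorem B.1.** *Fix $\beta_0$ as in (2.1).*

(i) *Let $M$ be large. For all small $\delta$ there are $\Omega_\pm\in\mathcal O_M^k$ whose indices $n_\pm=1+\beta_0\mathbb 1_{\Omega_\pm}$ satisfy*

$$\|G(n_+)-G(n_-)\|_{L^\infty}\le\delta,\qquad\|n_+-n_-\|_{L^1}\ge c\Lambda(\delta)^{-k}.$$

*The same holds in $\mathcal O_M^{\rm an}$ with the lower bound $e^{-C\Lambda(\delta)}$.*

(ii) *At no obstacle in these classes can the bound in Theorem 2.1 be replaced by $o(\delta^{1/2})$.*

*Proof.* (i) Choose a ball with center $x_0$ and radius $R$ whose closure lies in $D$. Choose coordinates so that $x_0$ is on the $x_3$-axis. Let $\vartheta$ be the azimuthal angle and $O_\alpha$ the rotation through $\alpha$ about this axis. Define $\Omega_\pm$ by $\varphi_\pm=|x-x_0|^2-R^2\pm g_m$, where

$$g_m=m^{-k}\psi(x)\cos m\vartheta,\qquad\text{respectively}\qquad g_m=5^{-m}\operatorname{Re}(x_1+\mathrm ix_2)^m .$$

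Here $\psi$ is smooth and axisymmetric, vanishes near the axis, and is not identically zero on the sphere $|x-x_0|=R$. For large $M$ and $m$, these obstacles belong to the stated classes. Their symmetric difference has volume at least $cm^{-k}$, respectively $e^{-Cm}$.

The rotation $O_{\pi/m}$ exchanges $\Omega_+$ and $\Omega_-$. Hence $H(\alpha)=G(n_+)(O_\alpha\theta',O_\alpha\theta)$ has period $2\pi/m$, and

$$G(n_+)(\theta',\theta)-G(n_-)(\theta',\theta)=H(0)-H(\pi/m).$$

Only the Fourier coefficients $H_j$ with $|j|\ge m$ contribute to this difference. The formulas for $G$ in terms of $T_q$ extend $H$ to complex $\alpha$.

For near-field data, $H$ is holomorphic and uniformly bounded in a fixed strip, so $|H_j|\le Ce^{-c|j|}$. For far-field data, $H$ is entire and $|H(\alpha)|\le C\exp(Ce^{|\operatorname{Im}\alpha|})$. Shifting the contour to $|\operatorname{Im}\alpha|=\ln|j|$ gives $|H_j|\le(C/|j|)^{|j|}$. In both cases the data differ by at most $\delta$ if $m=\lceil C'\Lambda(\delta)\rceil$ with $C'$ large.

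(ii) Let $n=1+\beta_0/2$ on $\{|\rho|<\tau\}$ and $n=n_0$ elsewhere. Then $\|h\|_{L^1}\simeq\tau$. In normal coordinates $h$ is odd, so $\int huu'=O(\tau^2)$ for $u,u'$ bounded in $C^1(\overline B_1)$. By Lemma 3.1, $\|h\|_{H^{-1}}^2\le C\mathcal E\le C\tau^2$. Identity (A.2) now gives $\|G(n)-G(n_0)\|_{L^\infty}\le C\tau^2$. Letting $\tau\to0$ proves the claim. □
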